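# Exact Equalization of Inequalities: Critical Points versus Critical Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic slack variables remove the $p$ inequality constraints of a nonlinear program, but the number of critical points and the topological complexity can then grow exponentially in $p$. We show that this growth can be avoided without approximating the feasible set, provided that critical points may be lifted to critical manifolds. For each $n$ and $p$ we construct one polynomial system of slack equations which exactly lifts every smooth problem in $n$ variables that satisfies the linear independence constraint qualification (LICQ). It preserves LICQ, compactness and local minimizers. Each non-degenerate critical point becomes a non-degenerate critical manifold with Betti sum at most $8\,n!$, independently of $p$. The key step replaces any number of strict inequalities by polynomial equations whose solution set is a single circle. We do not bound the number or the degrees of these equations. With isolated solutions there is no such gain: a polynomial system which retains all Karush–Kuhn–Tucker points of generic polynomial programs has, in the worst case, at least as many real solutions as the Karush–Kuhn–Tucker system without its sign conditions.

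**Key words:** critical manifold, Euler characteristic, Morse theory, real algebraic set, slack variable

## 1. Introduction

Consider the nonlinear program

$$P:\quad \text{minimize } f(x) \text{ subject to } x\in M$$

with

$$M=\{x\in\mathbb R^n \mid h_i(x)=0,\ i\in I,\ \ g_j(x)\ge 0,\ j\in J\},$$

where $I$ is finite, $J=\{1,\dots,p\}$, and all functions are smooth ($C^\infty$).

Jongen and Stein [7] compared two ways of replacing $P$ by a problem with equality constraints only. Quadratic slack variables are exact, but they turn a critical point with $k$ active inequalities into $2^{p-k}$ critical points, and a $p$-gon into a surface of genus $(p-4)2^{p-3}+1$. Logarithmic smoothing avoids this growth, but only approximates $M$. We ask whether exactness itself forces exponential growth in $p$. For polynomial slack equations the answer is yes if the lifted points are to be isolated. It is no if they may form compact manifolds: under LICQ, the topological complexity per critical point can then be bounded in terms of $n$ alone.

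Several lines of earlier work are related. The articles [6, 8] study which minimizers and stationary points survive a lift. Motzkin [10] and Pecker [12] eliminate polynomial inequalities with one additional variable. For some simple polytopes the quadratic slack manifold has a quotient with one point over each vertex, but this quotient depends on the polytope and need not exist [5]. Finally, the Euler characteristics of the fibres of a real polynomial map satisfy congruences modulo powers of two [9, 11]. Our lower bounds are deduced from these congruences. Our constructions show that the resulting exponential bounds do not extend to Betti numbers.

Section 2 fixes the terminology. Section 3 shows that, for isolated solutions, neither quadratic slack variables (Theorem 3.2) nor the Karush–Kuhn–Tucker system without signs (Theorem 3.4) can be improved by polynomial equations. In Section 4 we replace any number of strict inequalities by one circle (Theorem 4.1). Section 5 contains the main result, Theorem 5.1, which gives an exact lift with a topological complexity per critical point that is independent of $p$. Corollary 5.2 applies it to polytopes.

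## 2. Basic notions

Let $J_0(x)=\{j\in J\mid g_j(x)=0\}$. *LICQ* holds at $x\in M$ if the gradients $Dh_i(x)$, $i\in I$, and $Dg_j(x)$, $j\in J_0(x)$, are linearly independent. Such a point is *critical* for $f|_M$ if

$$Df(x)=\sum_{i\in I}\lambda_iDh_i(x)+\sum_{j\in J_0(x)}\mu_jDg_j(x)$$

for some multipliers. It is a *Karush–Kuhn–Tucker (KKT) point* if, in addition, all $\mu_j\ge0$. A critical point is *non-degenerate* if these $\mu_j$ are non-zero and the Hessian of the Lagrange function is non-singular on the common kernel of the above gradients. The indices LI and QI count the negative $\mu_j$ and the negative eigenvalues of the restricted Hessian, respectively.

ASSUMPTION 2.1. *LICQ holds on all of $M$, and $r\in\{1,\dots,p\}$ satisfies $|J_0(x)|\le r$ for all $x\in M$.*

Under LICQ one can always take $r=\min\{n,p\}$. The quadratic slack lift is

$$\tilde M=\{(x,z)\in\mathbb R^n\times\mathbb R^p\mid h(x)=0,\ g_j(x)=z_j^2,\ j\in J\}.$$

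The group $G=\{\pm1\}^p$ acts on $\mathbb R^p$ by componentwise multiplication, and $M=\tilde M/G$. In particular, the projection $\tilde M\to M$ is open.

LEMMA 2.2 ([7, Section 3]). *Under Assumption 2.1, LICQ holds on $\tilde M$. A point $(x,z)$ is critical for $f|_{\tilde M}$ if and only if $x$ is critical for $f|_M$. If $x$ is non-degenerate, then so is $(x,z)$, with Morse index* LI+QI.

A *polynomial slack system* is a polynomial map $E:\mathbb R^p\times\mathbb R^m\to\mathbb R^l$. Its *slack sets* are $Z_t=\{y\mid E(t,y)=0\}$, and it lifts $P$ to

$$\hat P:\quad\text{minimize } f(x)\text{ subject to }(x,y)\in\hat M=\{(x,y)\mid h(x)=0,\ E(g(x),y)=0\}.$$

Let $\Delta_r$ be the set of vectors $t\ge0$ with at most $r$ zero entries. We call $E$ *exact* if $Z_t\ne\emptyset$ for $t\in\Delta_r$, and $Z_t=\emptyset$ whenever some $t_j<0$. Under Assumption 2.1 the projection of $\hat M$ to $\mathbb R^n$ is then equal to $M$.

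For a compact manifold $N$ without boundary, $b(N)$ denotes the sum of its Betti numbers over an arbitrary fixed field. The *Morse number* $\nu(N)$ is the least number of critical points of a Morse function on $N$. A submanifold of critical points is *non-degenerate* if the Hessian is non-singular in its normal directions [4].

Suppose that the critical set of a function on $N$ consists of disjoint non-degenerate critical manifolds $N_1,\dots,N_s$. Adding small Morse functions of the $N_i$, cut off in tubular neighborhoods, gives the standard estimate

$$b(N)\le\nu(N)\le\nu(N_1)+\dots+\nu(N_s).\tag{1}$$

If $N$ is a smooth fibre bundle, we may apply (1) to the pull-back of a Morse function on the base and obtain

$$\nu(N)\le\nu(\text{base})\cdot\nu(\text{fibre}).\tag{2}$$

We use the language of real algebraic geometry as in [3]. An algebraic set $A\subset\mathbb R^m$ is *non-singular of codimension $d$* if it is a submanifold of codimension $d$ and, at each of its points, some $d$ polynomials vanishing on $A$ have independent gradients. A *regular* function on $A$ is a quotient of polynomials whose denominator has no zero on $A$. A property holds *generically* if it holds outside the zero set of a non-zero polynomial. A semialgebraic set without interior points is contained in such a zero set.

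## 3. Isolated solutions

For $W\subset\mathbb R^p\times\mathbb R^m$ let $W_t$ be the fibre over $t$, and let $\chi$ denote the Euler characteristic. The following congruence is known (cf. [9]).

LEMMA 3.1. *Let $W^1,\dots,W^N\subset\mathbb R^p\times\mathbb R^m$ be algebraic sets. For all $t$ in some non-empty open subset of $\mathbb R^p_{>0}$,*

$$\sum_{\sigma\in G}\chi(W^\alpha_{\sigma t})\equiv0\pmod{2^p},\qquad\alpha=1,\dots,N.$$

*Proof.* By the theorem of Parusiński and Szafraniec [11], each function $t\mapsto\chi(W_t^\alpha)$ is a finite sum of signs of non-zero polynomials. Choose weights $\beta_j>0$ for which all distinct monomials occurring in these polynomials have distinct weighted degrees. Put $t_j=\varepsilon^{\beta_j}$ with $\varepsilon>0$ small.

In each polynomial $\varphi$, the absolute value of one term then exceeds the sum of the absolute values of the others. This remains true near $t$. The dominant term determines the sign of $\varphi(\sigma t)$ for every $\sigma$, so that $\sum_\sigma\operatorname{sgn}\varphi(\sigma t)\in\{0,\pm2^p\}$. □

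THEOREM 3.2. *Let $E$ be an exact polynomial slack system, and let $J_0\subset J$ have $k\le r$ elements. On a non-empty relatively open subset of*

$$\{t\mid t_j=0,\ j\in J_0,\ \ t_j>0,\ j\notin J_0\}$$

*the number $\chi(Z_t)$ is divisible by $2^{p-k}$. In particular, these slack sets have at least $2^{p-k}$ points.*

*Proof.* Apply Lemma 3.1 in the $p-k$ variables $t_j$, $j\notin J_0$. By exactness, only the sign vector $(1,\dots,1)$ gives a non-empty fibre. If this fibre is finite, its Euler characteristic is its cardinality. □

All points of $\hat M$ over a local minimizer of $P$ are local minimizers of $\hat P$. Hence no exact polynomial slack system lowers the worst-case count $2^{p-k}$ of [7, Theorem 3.7].

One might hope to do better with equations that also involve the objective function, and that may have spurious solutions. The next lemma covers such systems.

LEMMA 3.3. *Let $F(t,x,y)$ be a polynomial map, and let $x^1,\dots,x^N:\mathbb R^p\to\mathbb R^n$ be distinct polynomial maps. Suppose that for each $\alpha$ there is an open orthant in which $F(t,x^\alpha(t),\cdot)$ has a real zero for generic $t$. Then $F(t,\cdot,\cdot)$ has at least $N$ real zeros for all $t$ in a non-empty open set.*

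*Proof.* Otherwise there are fewer than $N$ zeros for generic $t$. Apply Lemma 3.1 to

$$W^\alpha=\{(t,y)\mid F(t,x^\alpha(t),y)=0\}.$$

Choose $t$ in the resulting open set so that all points $\sigma t$ avoid the exceptional sets and, for each $\sigma$, the $x^\alpha(\sigma t)$ are distinct. The fibres $W^\alpha_{\sigma t}$ are finite, and $\sum_\sigma|W^\alpha_{\sigma t}|$ is a positive multiple of $2^p$. Summing over $\alpha$, we find at least $2^pN$ zeros over the $2^p$ points $\sigma t$. This is a contradiction. □

Now let $f,h_i,g_j$ be polynomials with prescribed positive degree bounds. Denote the vector of all their coefficients by $c$ and the corresponding problem by $P(c)$. Deleting all inequalities from the KKT conditions leaves

$$Df=\sum_{i\in I}\lambda_iDh_i+\sum_{j\in J}\mu_jDg_j,\qquad h=0,\qquad\mu_jg_j=0,\ j\in J.\tag{3}$$

For generic $c$, system (3) has finitely many real solutions, and their $x$-parts are distinct. This follows from Sard's theorem, applied to the constant terms of the constraints and the linear terms of $f$. Let $N^*$ be the largest number of real solutions that occurs on a non-empty open set of coefficient vectors.

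THEOREM 3.4. *Let $F(c,x,y)$ be a polynomial map such that, for generic $c$, every KKT point of $P(c)$ is the $x$-part of a real zero of $F(c,\cdot,\cdot)$. Then $F(c,\cdot,\cdot)$ has at least $N^*$ real zeros for all $c$ in a non-empty open set. Thus (3) has the least generic worst-case number of real solutions among all such systems.*

REMARK 3.5. For linear programs with $I=\emptyset$ and $p\ge n$ we have $N^*=\binom pn$.

The phenomenon does not depend on infeasible or non-convex instances. Minimize $|x|^2$ subject to $x_i\ge t_{ij}$, $i\le n$, $j\le q$, with only $t$ as data. The solution is $x_i=\max\{0,t_{i1},\dots,t_{iq}\}$, and each of its $(q+1)^n$ linear pieces is valid on a whole open orthant. By Lemma 3.3, a polynomial system retaining this solution has at least $(q+1)^n$ real zeros on a non-empty open set of data.

*Proof of Theorem 3.4.* Suppose not. Then there is a polynomial $\varphi\ne0$ such that, whenever $\varphi(c)\ne0$, all KKT points are retained and there are fewer than $N^*$ zeros. Fix such a $c$ for which (3) has $N^*$ solutions $(x^\alpha,\lambda^\alpha,\mu^\alpha)$ with distinct $x^\alpha$.

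Let $c(t)$ arise from $c$ by replacing each $g_j$ by $t_jg_j$. Since $c(1,\dots,1)=c$, we have $\varphi(c(t))\ne0$ for generic $t$.

At most one of the numbers $g_j(x^\alpha)$ and $\mu_j^\alpha$ is non-zero. Hence for each $\alpha$ there is an open orthant on which $t_jg_j(x^\alpha)\ge0$ and $\mu_j^\alpha/t_j\ge0$ for all $j$. On this orthant $x^\alpha$ is a KKT point of $P(c(t))$. Lemma 3.3, applied to $F(c(t),x,y)$ and the constant maps $x^\alpha$, gives a contradiction. □

## 4. One circle for all strict inequalities

By Theorem 3.2, slack sets of small topological complexity must have Euler characteristic zero on an open set of parameters. The substitution $t_j=a_j^2+b_j^2$ achieves this, but it yields a torus with Betti sum $2^p$. We show that a circle is enough.

THEOREM 4.1. *For every $p\ge1$ there is a non-singular algebraic set $C\subset\mathbb R^p\times\mathbb R^m$, for some $m$, with the following properties.*

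*(i) The fibre $C_t$ is empty unless all $t_j>0$.*

*(ii) The projection $C\to\mathbb R^p_{>0}$ is a trivial smooth fibre bundle whose fibre is one circle.*

REMARK 4.2. For $p\ge2$ the group $G$ cannot act freely on a circle, so the construction breaks the symmetry between the square roots $\pm\sqrt{t_j}$. We use a curve with double points, and let the sign of $\pm\sqrt{t_j}$ decide how certain double points are smoothed. They then work like railway switches, which we arrange so that one closed track runs through all $2^p$ sign patterns. The commutator argument used for this is that of Barrington [1].

Put $\Omega=G\times\{1,2,3,4\}$ and consider two kinds of involutions of $\Omega$.

- The *flip* $\phi_{j,a}$ changes the sign of $\sigma_j$ in all points $(\sigma,a)$ and fixes the other points.
- The *switch* $\tau_{j,ab}$, $a\ne b$, exchanges $(\sigma,a)$ and $(\sigma,b)$ whenever $\sigma_j=1$ and fixes the other points.

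Let $\iota$ be the involution exchanging $(\sigma,1)$ with $(\sigma,2)$, and $(\sigma,3)$ with $(\sigma,4)$, for all $\sigma$.

LEMMA 4.3. *There is a product $w$ of flips and switches such that $\iota$ and $w^{-1}\iota w$ generate a transitive group on $\Omega$.*

*Proof.* Define

$$\rho_1=\tau_{1,12}\,\tau_{1,23},\qquad\rho_j=\rho_{j-1}\,\tau_{j,12}\,\rho_{j-1}^{-1}\,\tau_{j,12},\quad j=2,\dots,p.$$

On three letters, conjugation by a transposition inverts a 3-cycle. By induction, $\rho_j$ acts on $\{\sigma\}\times\{1,2,3\}$ as a 3-cycle if $\sigma_1=\dots=\sigma_j=1$, and it fixes all other points. Thus $\rho_p$ is a single 3-cycle.

Renaming the four letters and conjugating by flips, we obtain a 3-cycle on any three points of $\Omega$ with distinct second entries. These triples cover $\Omega$ and form a connected hypergraph. Hence the 3-cycles generate the alternating group of $\Omega$.

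Arrange the points of $\Omega$ in a cycle in which every second edge is a pair of $\iota$. The other edges define a fixed point free involution $\iota'$, and $\iota,\iota'$ generate a transitive group. We have $\iota'=w^{-1}\iota w$ for some permutation $w$. Multiplying $w$ on the left by one of the transpositions of $\iota$ preserves this identity. Therefore $w$ can be chosen even. □

*Proof of Theorem 4.1.*

*Step 1: a graph.* Take four strands numbered $1,\dots,4$. Join the left ends of strands 1 and 2, and those of strands 3 and 4. Do the same at the right ends. From left to right, insert the factors of the product $w$ from Lemma 4.3 in the order in which they act.

For a flip $\phi_{j,a}$, put a *mark* with label $j$ on strand $a$. For a switch $\tau_{j,ab}$, identify a point of strand $a$ with a point of strand $b$. This gives a *node* with label $j$, with half-edges $a^-,b^-$ on the left and $a^+,b^+$ on the right. Call the resulting graph $\Gamma$.

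Order the half-edges at each node cyclically as $a^-,a^+,b^-,b^+$. There are two ways of joining them in adjacent pairs: the *straight* smoothing $a^-a^+,\ b^-b^+$, and the *exchanging* smoothing $a^-b^+,\ b^-a^+$.

Cut $\Gamma$ at the marks, take the product with $G$, and reglue at each mark with label $j$ by changing the sign of $\sigma_j$. This gives a principal $G$-covering $\tilde\Gamma\to\Gamma$. Smooth each lifted node $(v,\sigma)$ with label $j$ by the rule

$$\text{exchanging if }\sigma_j=1,\qquad\text{straight if }\sigma_j=-1.\tag{4}$$

The result consists of arcs from the left end $\omega\in\Omega$ to the right end $w\omega$, joined on both sides according to $\iota$. Its components correspond to the orbits of the group generated by $\iota$ and $w^{-1}\iota w$. Hence it is one circle.

*Step 2: a surface.* Thicken $\Gamma$ to a compact surface with boundary, using a disc for each node and a band for each edge, and respecting the cyclic orders. Let $\Sigma$ be its double. Then $\Sigma$ is a closed surface which retracts onto $\Gamma$, and $\Gamma$ is a union of immersed circles with transverse double points at the nodes.

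The retraction extends $\tilde\Gamma$ to a principal $G$-covering $\tilde\Sigma\to\Sigma$. With the Euclidean line bundles $L_1,\dots,L_p$ associated to the factors of $G$, we have

$$\tilde\Sigma=\{(v,e_1,\dots,e_p)\mid v\in\Sigma,\ e_j\in L_{j,v},\ |e_j|=1\}.$$

At a node $v$, the lift $(v,\sigma)$ is $(v,\sigma_1e_1^v,\dots,\sigma_pe_p^v)$ for certain unit vectors $e^v_j$.

Locally, $\Gamma$ is the zero set of a coordinate, of a product of two coordinates, or of the constant 1. These local equations differ by smooth nowhere vanishing factors. They define a line bundle $L$ on $\Sigma$ and a section $s_0$ with zero set $\Gamma$. This section has a non-degenerate saddle at each node and is transversal to zero elsewhere.

*Step 3: algebraic data.* We use the following theorem of Benedetti and Tognoli [2]: every closed smooth manifold is diffeomorphic to a non-singular real algebraic set on which every real vector bundle is isomorphic to an algebraic subbundle of a trivial bundle. We may therefore assume that $\Sigma$ is a non-singular algebraic set, and that $L,L_1,\dots,L_p$ are subbundles of trivial bundles whose orthogonal projections are regular maps.

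Polynomial approximation with interpolation, followed by these projections, provides

- a regular section $s$ of $L$, as $C^2$-close to $s_0$ as we wish, which vanishes together with its first derivatives at all nodes;
- regular sections $\theta_j$ of $\operatorname{Hom}(L_j,L)$ which have prescribed non-zero values at the nodes with label $j$, and vanish together with their first derivatives at all other nodes.

For $\delta\in\mathbb R^p$ define a section of the pull-back of $L$ to $\tilde\Sigma$ by

$$s_\delta(v,e)=s(v)-\sum_{j=1}^p\delta_j\,\theta_j(v)e_j.$$

For small $\delta$ it is $C^2$-close to the pull-back of $s_0$. Outside small neighborhoods of the lifted nodes, its zeros are therefore transversal and form a small deformation of $\tilde\Gamma$.

Trivialize $L$ near a node $v$ with label $j$. Near $(v,\sigma)$ the function $s_\delta$ has exactly one critical point. It is a non-degenerate saddle, and its critical value $\gamma(\delta)$ is smooth in $\delta$. If $\gamma(\delta)\ne0$, the Morse lemma shows that the zero set of $s_\delta$ is transversal there and realizes one of the two smoothings. The sign of $\gamma(\delta)$ decides which one.

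If $\delta_j=0$, then $(v,\sigma)$ is itself a critical point with value zero, whatever the other $\delta_i$ are. Consequently,

$$\gamma(\delta)=\delta_j\,\gamma_1(\delta),\qquad\gamma_1(0)=-\sigma_j\,\theta_j(v)e_j^v\ne0,$$

with $\gamma_1$ smooth. Prescribe the sign of $\theta_j(v)$ so that $\sigma_j=1$ gives the exchanging smoothing for small $\delta$ with $\delta_j>0$.

There are finitely many nodes. Hence there is an $\varepsilon>0$ such that, for all $\delta\in(0,\varepsilon]^p$, the section $s_\delta$ is transversal to zero and smooths $\tilde\Gamma$ according to (4). By Step 1 its zero set is one circle.

*Step 4: the equations.* Let $C$ be the set of all $(t,v,z_1,\dots,z_p,u)$ with

$$v\in\Sigma,\qquad z_j\in L_{j,v},\qquad|z_j|^2=t_j\ \ (j\in J),\qquad u\,t_1\cdots t_p=1,\tag{5}$$

$$\Big(1+\sum_jt_j\Big)s(v)=\varepsilon\sum_j\theta_j(v)z_j.\tag{6}$$

After clearing denominators these are polynomial equations. Conditions (5) force $t>0$ and define a non-singular algebraic set. The substitution $z_j=\sqrt{t_j}\,e_j$ identifies this set smoothly with $\mathbb R^p_{>0}\times\tilde\Sigma$.

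Under this substitution (6) becomes $s_\delta=0$, where

$$\delta_j=\frac{\varepsilon\sqrt{t_j}}{1+\sum_it_i}\in(0,\varepsilon].$$

By Step 3, equation (6) cuts each copy of $\tilde\Sigma$ transversally in one circle. Thus $C$ is non-singular, and $C\to\mathbb R^p_{>0}$ is a proper submersion. It is a fibre bundle by Ehresmann's theorem, and it is trivial because the base is contractible. □

COROLLARY 4.4. *For every semialgebraic set $S\subset\mathbb R^d$ there is an algebraic set $W\subset\mathbb R^d\times\mathbb R^m$ whose fibre is one circle over each point of $S$, and empty over all other points.*

*Proof.* Write $S$ as a finite disjoint union of sets $\{\varphi_0=0,\ \varphi_1>0,\dots,\varphi_q>0\}$ with polynomials $\varphi_i$ and a common $q\ge1$. Take $C$ from Theorem 4.1 for $q$ parameters. Let $W$ be the union of the corresponding algebraic sets

$$\{(\xi,y)\mid\varphi_0(\xi)=0,\ (\varphi_1(\xi),\dots,\varphi_q(\xi),y)\in C\}.\qquad\square$$

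In the setting of Theorem 3.4, let $S$ be the set of pairs $(c,x)$ such that $x$ is a KKT point of $P(c)$. We obtain one polynomial system which, for every $c$, has one circle of solutions over each KKT point and no other real solutions.

## 5. An exact approach with critical manifolds

We return to the inequalities $g_j\ge0$ and state the main result.

THEOREM 5.1. *Let $1\le r\le p$. There is an exact polynomial slack system, depending only on $p$ and $r$, with the following properties for every problem $P$ that satisfies Assumption 2.1.*

*(i) LICQ holds on $\hat M$, and the projection $\hat M\to M$ is surjective, proper and open. Hence $\hat M$ is compact if and only if $M$ is. Moreover, $(x,y)\in\hat M$ is a local minimizer of $\hat P$ if and only if $x$ is a local minimizer of $P$.*

*(ii) A point $(x,y)\in\hat M$ is critical for $f|_{\hat M}$ if and only if $x$ is critical for $f|_M$. The fibre over a non-degenerate critical point is a non-degenerate critical manifold of index* LI+QI.

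*(iii) The fibre over a point with $k$ active inequalities is a compact manifold with Morse number at most*

$$2^{r-k+2}\,k!\ \le\ 8\,r!.$$

*(iv) If $M$ is compact and $f|_M$ has $N$ critical points, all non-degenerate, then*

$$b(\hat M)\le\nu(\hat M)\le8\,r!\,N.$$

COROLLARY 5.2. *Let $M\subset\mathbb R^n$ be a simple $n$-dimensional polytope with $V$ vertices, described by its facet inequalities. Then the lift of Theorem 5.1 with $r=n$ satisfies $b(\hat M)\le4\,n!\,V$.*

REMARK 5.3. For a $p$-gon this gives $b(\hat M)\le8p$. In comparison, $b(\tilde M)=(p-4)2^{p-2}+4$ by [7, Remark 3.11]. Both lifts are exact, compact and polynomial, and both satisfy LICQ.

The proof converts the inequalities $t_j\ge0$ into strict inequalities, removes these by Theorem 4.1, and finally restores LICQ.

The conversion rests on a classical idea from orbifold theory (cf. [13]). The sign changes of the quadratic slack variables have fixed points, but they act freely on orthonormal frames. Once frames are added, the whole group $G$ can therefore be divided out.

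Let $K$ be the $p\times(p-r)$ Vandermonde matrix with rows $\kappa_j^\top=(1,j,\dots,j^{p-r-1})$. Any $p-r$ of its rows are independent. Consider symmetric matrices of order $r+1$,

$$X_j=\begin{pmatrix}t_j&a_j^\top\\a_j&B_j\end{pmatrix},\qquad j\in J,$$

subject to the polynomial equations

$$\operatorname{rank}X_j\le1\ \ (j\in J),\qquad\sum_jB_j=I_r,\qquad\sum_j\kappa_ja_j^\top=0.\tag{7}$$

Put

$$\vartheta(X)=\big(\operatorname{tr}X_1,\dots,\operatorname{tr}X_p,\ \det(K^\top\operatorname{diag}(t)K)\big)\in\mathbb R^{p+1},$$

where the determinant is 1 if $p=r$. Let $Y$ be the set of solutions of (7) with $\vartheta(X)>0$.

We call a smooth map from a manifold to $\mathbb R^p$ *locally quadratic* if, near each point, it has the form $(z,\xi)\mapsto(z_1^2,\dots,z_p^2)$ in suitable coordinates $(z,\xi)\in\mathbb R^p\times\mathbb R^e$.

LEMMA 5.4. *The set $Y$ is a manifold, and the gradients of the equations (7) span its normal spaces. The map $X\mapsto t$ is locally quadratic and maps $Y$ properly onto $\Delta_r$. If $t\in\Delta_r$ has $k$ zero entries, the fibre $Y_t$ is a compact manifold with $\nu(Y_t)\le2^{r-k}k!$.*

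*Proof.* A symmetric matrix $X_j$ has rank at most one and positive trace if and only if $X_j=u_ju_j^\top$ with $u_j=(z_j,q_j)\in\mathbb R\times\mathbb R^r$ non-zero. These matrices form a manifold whose normal spaces are spanned by the gradients of the $2\times2$ minors. The map $u_j\mapsto X_j$ is a double covering of this manifold.

Let $Q$ be the $p\times r$ matrix with rows $q_j^\top$. Then $t_j=z_j^2$, and the remaining equations in (7) read

$$Q^\top Q=I_r,\qquad K^\top\operatorname{diag}(z)\,Q=0.\tag{8}$$

The determinant in $\vartheta$ is positive if and only if $\operatorname{diag}(z)K$ has rank $p-r$. This holds precisely on the open set $U$ of vectors $z$ with at most $r$ zero entries.

For $z\in U$ the space $V_z=\ker(K^\top\operatorname{diag}(z))$ has dimension $r$, and (8) says that the columns of $Q$ are an orthonormal basis of $V_z$. The solutions $(z,Q)$ with $z\in U$ thus form a principal $O(r)$-bundle $\mathcal F\to U$.

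The equations (8), with symmetric entries counted once, have independent gradients with respect to $Q$. Indeed, varying the columns within $V_z$ produces any change of $Q^\top Q$ and leaves the second expression fixed. Varying them within $V_z^\perp$ produces any change of the second expression.

If $z_j=0$, the $j$-th unit vector belongs to $V_z$, so that $|q_j|=1$. Hence all $u_j$ are non-zero on $\mathcal F$. The group $G$ therefore acts freely on $\mathcal F$ by changing the signs of the $u_j$, and $Y=\mathcal F/G$. Since $\mathcal F\to U$ is a bundle with compact fibres, all assertions except the estimate of $\nu(Y_t)$ follow.

Fix $z$ with $z_j^2=t_j$. Its stabilizer in $G$ acts on $V_z$ by changing the signs of the $k$ unit vectors belonging to the zero entries of $z$. Complete these vectors to an orthonormal basis of $V_z$ and apply the isometry $Q^\top:V_z\to\mathbb R^r$. This identifies $Y_t$ with the manifold of orthonormal bases of $\mathbb R^r$ whose first $k$ vectors are given only up to sign.

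Choose successively the last $r-k$ vectors and then the $k$ lines. This exhibits $Y_t$ as an iterated bundle whose fibres are $r-k$ spheres and the projective spaces $\mathbb{RP}^{k-1},\dots,\mathbb{RP}^0$. A sphere has Morse number 2, and $\nu(\mathbb{RP}^i)=i+1$. The estimate now follows from (2). □

The next lemma restores LICQ by passing to a sphere bundle.

LEMMA 5.5. *Let $A\subset\mathbb R^m$ be a non-singular algebraic set of codimension $d\ge1$. There is a polynomial map $E$ on $\mathbb R^m\times\mathbb R^{m+2}$ such that $DE$ is surjective at every zero of $E$, and projection to $\mathbb R^m$ makes the zero set of $E$ a smooth $S^d$-bundle over $A$.*

*Proof.* Let the components of $F$ generate the ideal of $A$, and put $R=DF^\top DF$. At $\zeta\in A$ the matrix $R$ is positive semidefinite of rank $d$, with kernel $T_\zeta A$. Let $c_i(R)$ be the $i$-th elementary symmetric function of its eigenvalues, and define the polynomial matrix

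$$T=\sum_{i=0}^d(-1)^ic_{d-i}(R)\,R^i.$$

On $A$ we have $T=\prod_{i=1}^d(\lambda_iI_m-R)$, where the $\lambda_i$ are the positive eigenvalues of $R$. Thus $T(\zeta)$ is a positive multiple of the orthogonal projection onto $T_\zeta A$. Put

$$H(\zeta,v)=DF(\zeta)^\top F(\zeta)+T(\zeta)^2v,\qquad v\in\mathbb R^m.$$

The zeros of $H$ with $\zeta\in A$ form the normal bundle $\mathcal N$ of $A$, a manifold of dimension $m$. At these points $F=0$ and $Tv=0$. Writing $\dot T$ for the derivative of $T$ in the direction $\dot\zeta$, we obtain

$$DH\cdot(\dot\zeta,\dot v)=R\dot\zeta+T\dot Tv+T^2\dot v.$$

The first term ranges over the normal space. The other two are tangent, and the last ranges over the tangent space. Hence $DH$ is surjective on $\mathcal N$, and the real zero set of $H$ coincides with $\mathcal N$ near $\mathcal N$.

In particular, each point of $\mathcal N$ is a smooth point of the complex variety $\{H=0\}$ and lies on a unique irreducible component, of dimension $m$. A neighborhood of the point in $\mathcal N$ is Zariski dense in that component, so $F$ vanishes on the component. All real points of the components meeting $\mathcal N$ therefore belong to $\mathcal N$.

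The real points of the remaining components form the zero set of a real polynomial $\psi(\zeta,v)$, and they are disjoint from $\mathcal N$. It follows that $\mathcal N=\{H=0,\ \psi\ne0\}$. Put

$$E(\zeta,v,s,u)=\big(H(\zeta,v),\ \ |v|^2+s^2-1,\ \ u\,\psi(\zeta,v)-1\big).$$

Its zero set is a graph over the unit sphere bundle of $\mathcal N\oplus\mathbb R$. The second component has non-zero derivative in the radial direction of this bundle, which lies in $\ker DH$. Only the third component depends on $u$, and its $u$-derivative is non-zero. Hence $DE$ is surjective. □

*Proof of Theorem 5.1.* Take $C$ from Theorem 4.1 for $p+1$ parameters, and let

$$A=\{(X,y')\mid X\text{ satisfies (7)},\ (\vartheta(X),y')\in C\}.$$

This set is algebraic. By Theorem 4.1 its points satisfy $\vartheta(X)>0$, and $A\to Y$ is a trivial circle bundle. Since $C$ is non-singular and $C\to\mathbb R^{p+1}_{>0}$ is a submersion, the $y'$-gradients of the polynomials vanishing on $C$ span the normal spaces of the circles. Together with Lemma 5.4 this shows that $A$ is non-singular.

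Apply Lemma 5.5 to $A$. The entries $t_1,\dots,t_p$ are among the variables, and we collect all other variables in $y$. We obtain a polynomial map $E(t,y)$ whose zero set $Z$ is a sphere bundle over $Y\times S^1$.

By Lemma 5.4, the map $Z\to\mathbb R^p$, $(t,y)\mapsto t$, is locally quadratic and maps $Z$ properly onto $\Delta_r$. Hence $E$ is exact. Since $g(M)\subset\Delta_r$, the projection $\hat M\to M$ is surjective and proper.

To prove LICQ at $(x,y)\in\hat M$, suppose that

$$\lambda^\top Dh+\mu^\top D_tE\,Dg=0,\qquad\mu^\top D_yE=0,$$

and put $\eta^\top=\mu^\top D_tE$. Then $\eta^\top\dot t=0$ for every tangent vector $(\dot t,\dot y)$ of $Z$ at $(g(x),y)$. In the locally quadratic coordinates we have $\dot t_j=2z_j\dot z_j$ with $\dot z$ arbitrary. Thus $\eta_j=0$ for $j\notin J_0(x)$. LICQ at $x$ now gives $\lambda=0$ and $\eta=0$. Hence $\mu^\top DE=0$, and $\mu=0$ because $DE$ is surjective.

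In the same coordinates, $\hat M$ is locally the set of all $(x,z,\xi)$ with $h(x)=0$ and $g_j(x)=z_j^2$. It is therefore locally diffeomorphic to $\tilde M\times\mathbb R^e$, by maps which preserve $x$. This shows that $\hat M\to M$ is open, and the remaining assertions in (i) follow. Since $f$ does not depend on $\xi$, Lemma 2.2 yields (ii).

The fibre over $x$ is a sphere bundle over $Y_{g(x)}\times S^1$. By (2) and Lemma 5.4 its Morse number is at most $4\cdot2^{r-k}k!$. Moreover, $2^{r-k}k!\le r!$ for $1\le k\le r$, and $2^r\le2\,r!$. This proves (iii). Finally, (iv) follows from (i)–(iii) and (1). □

*Proof of Corollary 5.2.* The critical points of a generic linear function on $M$ are the vertices, and they are non-degenerate. Apply (1) and Theorem 5.1 with $k=r=n$. □

## 6. Final remarks

We have measured complexity by critical sets and by topology, as in [7]. The polynomial system of Theorem 5.1 is obtained with the help of approximation theorems, and we have proved no bound on its number of variables or on its degrees.

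If exponential functions are admitted, there is an explicit variant. It consists of (7), with $t=g(x)$, and the equations $\vartheta_i(X)=e^{y_i}$, $i=1,\dots,p+1$. This system has $p(r+1)(r+2)/2+1$ additional variables. By Lemma 5.4 and the proof above, its feasible set is a manifold with the properties in Theorem 5.1, except that the rank equations may be redundant and violate LICQ. Critical points are then understood intrinsically, and the bound in (iii) improves to $2^{r-k}k!$.

Two quantitative questions remain open. The first is whether the circle of Theorem 4.1 can be described by polynomially many quadratic equations. The second is whether the factor $r!$ in Theorem 5.1 can be replaced by a single exponential in $r$.
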